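# How Much Noise Do Flow Matching Models Leave Outside the Sample Data Subspace?

Claude

*Autonomous unpublished manuscript*

## Abstract

To place its samples in the subspace spanned by the data, a Flow Matching model must learn the singular contraction rate $-1/(1-t)$. Gao and Li showed that when this rate is fitted with a sinusoidal time embedding, a positive multiple $\rho$ of the orthogonal noise survives. We determine the size of $\rho$. For the standard embedding it decays like $\tau^{-1/3}$ in the training time $\tau$, then only like $1/\log\tau$, and later like $(\log\log\tau/\log\tau)^2$. It stops at about $e^{1-2\gamma}/n^2$, where $n$ is the embedding dimension and $\gamma$ is Euler's constant. Beyond the first phase we obtain exact asymptotic constants, all from one law: the learned rate develops a *Bessel profile* at the terminal time, and $\rho$ is asymptotic to $e^{1-2\gamma}$ times the training loss. We also compare choices of frequencies. Equal spacing just below $2\pi$ nearly attains a lower bound on the loss. With spacing exactly $2\pi$, the loss still tends to zero, but no noise is removed.

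## 1 Introduction

Flow Matching models [13, 14] move Gaussian noise towards data along a learned velocity field. If the data span a proper subspace, the noise orthogonal to it must vanish by time $t=1$. This requires a contraction rate with a pole at $t=1$, whereas a network usually sees time through finitely many sines and cosines [21].

Gao and Li [7] isolated this mismatch in their Orthogonal Subspace Decomposition Network (OSDNet). They fit the rate by a linear readout of the time embedding and train it by gradient flow. In the limit, the off-subspace noise is multiplied by $\exp(-\mathbf b^\top\mathbf A^{-1}\mathbf e)$, where $\mathbf A,\mathbf b,\mathbf e$ are moments of the embedding. They note that this number is nonzero, but do not estimate it.

We ask how large the surviving factor is, and how it depends on the training time and the embedding. The closed formula does not answer this, because $\mathbf A$ can be exponentially ill-conditioned. Nor does the loss alone: it gives vanishing weight to the terminal time, where the noise has to be removed.

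We prove three kinds of results.

- **A universal relation between noise and loss.** Under mild conditions, the loss is asymptotically at least the reciprocal of the leverage score of the terminal time. Any fit attaining this bound has a Bessel profile, and its noise factor is asymptotic to $e^{1-2\gamma}\approx0.857$ times its loss (Theorem 4.2).

- **The decay law of the standard embedding.** We find a cube-root phase, a logarithmic phase, a late phase and a floor (Theorems 5.1–5.3). In particular, the constant of Gao and Li is asymptotic to $e^{1-2\gamma}/n^2$, whatever the fixed scale and wavelength.

- **Good and bad frequencies.** Equally spaced frequencies gain the logarithm of the wavelength over the standard ones and are nearly optimal for the loss. At the critical spacing, training succeeds while denoising fails completely (Theorems 6.1 and 6.2).

## 2 Related Works

Appendix A gives a closer comparison and the origins of our techniques.

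**The terminal singularity.** Scores of low-dimensional distributions blow up at the terminal time [15]. For data in a subspace, Chen et al. [5] separate the orthogonal component and build it into their network class. Other works supply the linear or contracting part of the dynamics analytically [10, 17, 18]. Terminal convergence is known for exact fields, and for approximate fields under assumed error bounds [3, 12, 22]. We study the error that training produces when the singularity has to be learned.

**Training loss and sampling error.** Stability estimates bound the Wasserstein error by the square root of the loss times an exponential of a Lipschitz constant [2]. Zhou [26] constructs fields with small estimation error whose discretized samplers fail to converge in Wasserstein distance. Wang and Pehlevan [23] solve gradient flow for linear denoisers and find a spectral bias across the covariance modes of the data. The spectral bias studied here is in the time variable. To our knowledge, no earlier work gives a rate for the noise factor of [7], in either the training time or the embedding dimension.

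**Leverage scores and universality.** Ridge leverage scores are reciprocals of regularized Christoffel functions [19]. For Fourier features they are studied in [1], and sharp extrapolation bounds for sparse Fourier sums appear in [25]. Bessel limits at an endpoint are classical for orthogonal polynomials; see Lubinsky's survey [16].

**Notations.** We write $\|\cdot\|_I$ for the $L^2(I)$ norm. The symbols $\|\cdot\|$ and $\|\cdot\|_\infty$ denote the $L^2$ and supremum norms on $[0,1]$. We put $e_\omega(u)=e^{i\omega u}$ and $\widehat g(\omega)=\int g\,\overline{e_\omega}$. Limits are taken along arbitrary sequences of parameters, with the index suppressed. We write $a\sim b$ if $a/b\to1$, and $a\asymp b$ if $a/b$ lies between two positive constants.

## 3 Preliminaries

### 3.1 The Off-Subspace Branch of OSDNet

Let the columns of $\mathbf V\in\mathbb R^{d\times D}$ be an orthonormal basis of the span of the data, and let $\mathbf P=\mathbf I-\mathbf V\mathbf V^\top$. When the off-subspace coordinates share an initialization, the OSDNet field is
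$$\hat{\mathbf v}_t(\mathbf x)=\hat o_t\,\mathbf P\mathbf x+\mathbf V\hat{\mathbf s}_t(\mathbf x).$$
We use the remaining time $u=1-t$ and write $f(u)=\hat o_{1-u}$. Two functionals matter:
$$L(f)=\int_0^1|1+uf(u)|^2\,du,\qquad \rho(f)=\exp\int_0^1f(u)\,du .$$

As shown in [7, Section 5], the Flow Matching loss is a term independent of $f$ plus $L(f)$ for each off-subspace coordinate. Indeed, such a coordinate equals $uZ$ with $Z\sim\mathcal N(0,1)$, and its regression target is $-Z$.

The sample generated from $\mathbf x$ has off-subspace component $\rho(f)\mathbf P\mathbf x$. We call $\rho$ the *noise factor*. The 2-Wasserstein distance from the generated law to the data is therefore at least $\rho\sqrt{d-D}$, with equality when $\hat{\mathbf s}_t$ is optimal.

### 3.2 Sinusoidal Time Embeddings

An embedding $\operatorname{emb}(t)\in\mathbb R^n$ lists $\sin\omega_kt$ and $\cos\omega_kt$ for $n/2$ distinct positive frequencies. As in [7], we take $\hat o_t=\boldsymbol\kappa^\top\operatorname{emb}(t)$ and train by
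$$\frac{d\boldsymbol\kappa}{d\tau}=-\nabla_{\boldsymbol\kappa}L .$$
We start from $\boldsymbol\kappa=\mathbf 0$. Let $f_\tau$, $L_\tau$ and $\rho_\tau$ be the fit, the loss and the noise factor at time $\tau\in(0,\infty]$. Thus $\rho_\infty=\exp(-\mathbf b^\top\mathbf A^{-1}\mathbf e)$, where
$$\mathbf A=\int_0^1(1-t)^2\operatorname{emb}\operatorname{emb}^\top dt,\qquad \mathbf b=\int_0^1(1-t)\operatorname{emb}\,dt,\qquad \mathbf e=\int_0^1\operatorname{emb}\,dt .$$

For a finite set $\Omega\subset\mathbb R$, let $\mathcal F_\Omega$ be the space of complex sums $f=\sum_{\omega\in\Omega}c_\omega e_\omega$, with coefficient norm $\|f\|_c^2=\sum|c_\omega|^2$. For an embedding we take $\Omega=\{\pm\omega_k\}$. Its readouts are exactly the real elements of $\mathcal F_\Omega$, and $\|f\|_c^2=|\boldsymbol\kappa|^2/2$.

For $\theta\in(0,\infty]$, the *terminal leverage score* is
$$K_\Omega(\theta)=\max_{0\ne f\in\mathcal F_\Omega}\frac{|f(0)|^2}{Q_\theta(f)},\qquad Q_\theta(f)=\|f\|^2+\frac{\|f\|_c^2}{\theta}.$$

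## 4 The Bessel Law

This section states the principle behind all our exact constants. It does not depend on the optimizer. All proofs are in Appendix B.

Let $J_1$ be the Bessel function of order one, and put
$$\mathcal J(x)=\frac{J_1(2\sqrt x)}{\sqrt x}=\sum_{k\ge0}\frac{(-x)^k}{k!\,(k+1)!}.$$

**Definition 4.1 (Bessel law).** A sequence of real functions $f$ *obeys the Bessel law with resolution* $\mu\to\infty$ if
$$L(f)\sim\frac1\mu,\qquad \rho(f)\sim\frac{e^{1-2\gamma}}{\mu},\qquad \frac1\mu f\Big(\frac x\mu\Big)\to\frac{\mathcal J(x)-1}{x}\quad\text{in }L^2[0,X]\text{ for every }X>0 .$$

In words, the network rounds off the pole $-1/u$ in a prescribed way on a layer of width $1/\mu$.

**Theorem 4.2 (Universality at the terminal time).** *Let $\mu\to\infty$. Let $\Omega\subset[-s,s]$ with $s=o(\mu)$, and suppose that $K_\Omega(\theta)\le(1+o(1))\mu$. Let $f=f_0+g$ be real on $[0,1]$, where*
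$$f_0\in\mathcal F_\Omega,\qquad \|f_0\|_c^2/\theta=O(\mu),\qquad \|g\|^2=o(\mu).$$
*Then $\liminf\mu L(f)\ge1$. If also $\limsup\mu L(f)\le1$, then $f$ obeys the Bessel law with resolution $\mu$.*

Two features are worth noting.

- The theorem reduces the computation of $\rho$ to two upper bounds, one on the leverage score and one on the loss. No separation of the frequencies is needed.
- Under the Bessel law with optimal $\hat{\mathbf s}_t$, the Wasserstein error is asymptotic to $e^{1-2\gamma}\sqrt{d-D}\,L$. It is linear in the loss, whereas general stability bounds involve $\sqrt L$.

## 5 The Standard Embedding

The embedding of [7, 21] has a scale $s>0$ and a wavelength $\ell>1$. Its frequencies are
$$\omega_k=s\,\ell^{-2k/n}=s\,e^{-k/\beta}\quad(0\le k<n/2),\qquad \beta=\frac{n}{2\log\ell}.$$
Their spacing near $\omega$ is about $\omega/\beta$, which reaches the Nyquist value $2\pi$ at $\omega=2\pi\beta$. We therefore define the *effective bandwidth*
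$$B=\min\{s,\,2\pi\beta\}=\min\Big\{s,\ \frac{\pi n}{\log\ell}\Big\}.$$

### 5.1 Decay During Training

**Theorem 5.1 (Cube-root phase).** *If $s\le\ell$ and $1\le\beta\tau\le B^3$, then, with absolute constants,*
$$\rho_\tau\asymp L_\tau\asymp(\beta\tau)^{-1/3}.$$

The power law ends when the resolution reaches the effective bandwidth.

**Theorem 5.2 (Logarithmic phase).** *Let $s\le\ell$ and $\Lambda=\log(\beta\tau/B^3)$. Suppose that $\Lambda\to\infty$, $\log\log\ell=o(\Lambda)$ and $\Lambda=o(B)$. Then $f_\tau$ obeys the Bessel law with resolution $B\Lambda/\pi$. In particular,*
$$\rho_\tau\sim e^{1-2\gamma}L_\tau\sim\frac{e^{1-2\gamma}}{\log(\beta\tau/B^3)}\,\max\Big\{\frac\pi s,\ \frac{\log\ell}{n}\Big\}.$$

These statements can be read as follows.

- Once $s$ exceeds $\pi n/\log\ell$, increasing it within the range $s\le\ell$ changes neither law.
- The values $s=10^3$, $\ell=10^4$, $n=256$ used in [7] give $B\approx87$. The range of Theorem 5.1 then ends at $\tau\approx4.8\cdot10^4$.
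- Theorem 5.2 covers polynomial training times. If $s=\ell=n$ and $\tau=n^a$ with fixed $a>2$, then $\rho_\tau\sim e^{1-2\gamma}/((a-2)n)$. Training for time $n^4$ instead of $n^3$ only halves the noise.

### 5.2 Saturation

**Theorem 5.3 (Floor and late phase).** *Let $n\to\infty$.*

*(i) For any embedding with $\max_k\omega_k=o(n)$, the limit $f_\infty$ obeys the Bessel law with resolution $n^2$. Hence*
$$\exp(-\mathbf b^\top\mathbf A^{-1}\mathbf e)\sim\frac{e^{1-2\gamma}}{n^2}.$$

*(ii) For the standard embedding with $s$ and $\ell$ fixed, suppose that $\tau<\infty$ and $\log n=o(\log\tau)$. Then $f_\tau$ obeys the Bessel law with resolution $N^2$, where*
$$N=\min\Big\{n,\ \frac{\log\tau}{2\log\log\tau}\Big\}.$$

In the regime of (ii), the floor is reached only when $\tau\ge n^{(2-o(1))n}$. At earlier times the leading term does not depend on $n$ at all.

## 6 The Choice of Frequencies

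The standard embedding places many features at low frequencies, where they are redundant. Equal spacing avoids this, but it has a sharp threshold.

**Theorem 6.1 (Equally spaced frequencies).** *Let $\omega_k=hk$ for $1\le k\le n/2$, with $h$ fixed.*

*(i) Let $0<h<2\pi$. If $\log(\tau/n^2)$ tends to infinity and is $o(n)$, then $f_\tau$ obeys the Bessel law with resolution $\frac{h}{2\pi}\,n\log(\tau/n^2)$.*

*(ii) Let $h=2\pi$. Then $L_\tau\to0$ as $n,\tau\to\infty$, but $\rho_\tau=1$ for all $n$ and $\tau$.*

**Theorem 6.2 (Lower bound for every embedding).** *As $\tau\to\infty$, uniformly in $n$ and in the frequencies,*
$$L_\tau\ge\frac{1-o(1)}{(2n+1)\log(n\tau)}.$$
*If $\max_k\omega_k=o(n\log\tau)$, then $L_\tau\ge(1-o(1))/(n\log\tau)$.*

Suppose that $\log n=o(\log\tau)$ and $\log\tau=o(n)$. Then equal spacing attains the second bound up to the factor $2\pi/h$, so its constant is sharp. No frequencies at all can lower the loss by more than a further factor of two. Where Theorem 5.2 also applies, the standard embedding misses the second bound by a factor of at least $(1-o(1))\log\ell$.

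Theorem 6.1(ii) shows that a small loss does not by itself imply a small noise factor, even for the output of gradient flow on the population loss.

## 7 Conclusion

In the model of Gao and Li, the noise left outside the sample data subspace is governed by how finely the time embedding resolves the terminal time. After an initial power law this resolution improves only logarithmically, and the noise factor becomes a universal multiple of the loss.

Our results concern a linear readout and exact integration of the sampling ODE. We have not determined the constants in the cube-root phase or the crossovers between phases. Theorem 6.2 bounds the loss, not the noise factor, of an arbitrary embedding.

## References

1. H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. arXiv:1812.08723.
2. J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.
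3. U. Biccari, J. Huang, K. Liu, E. Zuazua. Late-time dynamics of flow matching: distance geometry and learning. arXiv:2611.27653.
4. M. S. Brodskii. *Triangular and Jordan Representations of Linear Operators*. AMS, 1971.
5. M. Chen, K. Huang, T. Zhao, M. Wang. Score approximation, estimation and distribution recovery of diffusion models on low-dimensional data. *ICML*, 2023.
6. T. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.
7. W. Gao, M. Li. How do flow matching models memorize and generalize in sample data subspaces? arXiv:2410.23594.
8. K. Gröchenig. Reconstruction algorithms in irregular sampling. *Math. Comp.* 59, 1992.
9. A. E. Ingham. Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* 41, 1936.
10. T. Karras, M. Aittala, T. Aila, S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
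11. H. Landau, H. Pollak. Prolate spheroidal wave functions, Fourier analysis and uncertainty III. *Bell Syst. Tech. J.* 41, 1962.
12. Z. Liao. Terminal localization of empirical reverse diffusions under singular score errors. arXiv:2610.40374.
13. Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.
14. X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.
15. Y. Lu, Z. Wang, G. Bal. Mathematical analysis of singularities in the diffusion model under the submanifold assumption. arXiv:2301.07882.
16. D. S. Lubinsky. An update on local universality limits for correlation functions generated by unitary ensembles. *SIGMA* 12, 078, 2016.
17. S. Martin, A. Gagneux, Q. Bertrand, R. Emonet, M. Massias. Beyond the manifold hypothesis: hybrid spectral parameterizations for flow matching. arXiv:2609.32432.
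18. A. Nazerian, A. Pezeshki, J. Zhao. Manifold-stable flow matching. arXiv:2609.35454.
19. E. Pauwels, F. Bach, J.-P. Vert. Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.
20. E. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.
21. A. Vaswani et al. Attention is all you need. *NeurIPS*, 2017.
22. Z. Wan, Q. Wang, G. Mishne, Y. Wang. Elucidating flow matching ODE dynamics via data geometry and denoisers. arXiv:2412.18730.
23. B. Wang, C. Pehlevan. An analytical theory of spectral bias in the learning dynamics of diffusion models. arXiv:2503.03206.
24. M. Yovits, J. Jackson. Linear filter optimization with game theory considerations. *IRE Nat. Conv. Rec.*, 1955.
25. R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501.
26. Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757.

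**Roadmap.** Appendix A discusses the closest results and the methods we borrow. Appendix B contains the proofs.

## A Additional Literature Review

**Comparison with [7].** The architecture, the reduction to $L$, the gradient flow and the formula for $\rho_\infty$ are due to Gao and Li. They also observe numerically that the noise decreases without vanishing. We add the rates, the constants, the limiting profile and the dependence on the frequencies.

**Comparison with [25].** Zhang shows that a sum of $n$ exponentials can grow by $\exp(\Theta(n\sqrt\delta))$ at distance $\delta$ outside an interval, and by no more, up to polynomial factors. That bound needs no restriction on the frequencies. Our Lemma B.3 does depend on the bandwidth, but it replaces $n$ by the square root of the ridge leverage score. This is essential in Theorem 5.2, where the score is far below $n^2$.

**Origins of the techniques.** Passing to a normal limit and identifying it in a Paley–Wiener space follows Lubinsky's approach to universality [16]. The translation argument in Lemma B.2 is related to one in [1]. Lemma B.3 uses a finite-dimensional form of Livšic's triangular model [4]. Lemma B.5 adapts Gröchenig's use of Wirtinger's inequality [8]. The function in Lemma B.6 is the spectral factor of causal filtering [24]. The dimension count in Section B.5 is of Landau–Pollak type [11], and Lemma B.7 is a flat limit in the sense of [6].

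## B Proofs to Theorems

The positive constants $c,C$ may change from line to line and may depend on a fixed auxiliary $\varepsilon$. Constants implicit in $O(\varepsilon)$ are absolute.

### B.1 Gradient Flow and Leverage Scores

For an embedding, put
$$E_\tau=\min_{f\in\mathcal F_\Omega}\big(L(f)+\|f\|_c^2/\tau\big)\le L(0)=1 .$$
Taking real parts increases neither term, so the minimum is attained at a real $f$.

**Lemma B.1.** *We have $L_\tau\le E_\tau$ and $\|f_\tau\|_c^2/\tau\le4E_\tau$.*

*Proof.* For $\tau=\infty$ the claim holds because $f_\infty$ minimizes $L$. Otherwise let $f^*$, with parameter $\boldsymbol\kappa^*$, attain $E_\tau$. By convexity,
$$\frac{d}{d\tau}\tfrac12|\boldsymbol\kappa-\boldsymbol\kappa^*|^2\le L(f^*)-L(\boldsymbol\kappa),$$
and $L$ decreases along the flow. Integrating with $\boldsymbol\kappa^*$ fixed gives $\|f_\tau-f^*\|_c^2+\tau L_\tau\le\tau E_\tau$. Since also $\|f^*\|_c^2\le\tau E_\tau$, both claims follow. ∎

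Let $v:[0,1]\to\mathbb C^m$ be continuous, let $G_a=\int_a^1vv^*$, and let $\theta<\infty$. Differentiating $\log\det(I+\theta G_a)$ in $a$ gives
$$\log\det(I+\theta G_0)=\int_0^1v(a)^*(G_a+\theta^{-1}I)^{-1}v(a)\,da=\int_0^1\max_{w\ne0}\frac{|w^*v(a)|^2}{\|w^*v\|_{[a,1]}^2+|w|^2/\theta}\,da.\tag{1}$$

**Lemma B.2.** *Let $G$ be the Gram matrix of $(e_\omega)_{\omega\in\Omega}$ in $L^2[0,1]$. Then*
$$K_\Omega(\theta)\le\log\det(I+\theta G)\le|\Omega|\log(1+\theta).$$

*Proof.* Let $f$ attain $K_\Omega(\theta)$. Its translate $f(\cdot-a)$ has the same coefficient norm, takes the value $f(0)$ at $a$, and has norm at most $\|f\|$ on $[a,1]$. So for $v=(e_\omega)$ the integrand in (1) is at least $K_\Omega(\theta)$. The second inequality follows from concavity and $\operatorname{tr}G=|\Omega|$. ∎

**Lemma B.3 (Growth near the terminal time).** *Let $\Omega\subset[-s,s]$ and $K=K_\Omega(\theta)$. For $f\in\mathcal F_\Omega$, $z\in\mathbb C$ and $\alpha>0$,*
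$$|f(z)|\le\sqrt{2K\,Q_\theta(f)}\;\Big(1+\frac s\alpha\Big)\exp\Big(\frac K\alpha+(s+\alpha)|z|\Big).$$

*Proof.* Enumerate $\Omega$ as $\xi_1,\xi_2,\dots$. Apply Gram–Schmidt to the $e_{\xi_k}$ in the inner product of $Q_\theta$, obtaining an orthonormal basis $\phi_k$. Put $a_k=\phi_k(1)$ and $b_k=\phi_k(0)$. Then $\sum|b_k|^2=K$.

Differentiation is skew-adjoint for the coefficient inner product, so
$$\langle\phi_k',\phi_j\rangle+\langle\phi_k,\phi_j'\rangle=a_k\bar a_j-b_k\bar b_j .$$
Moreover, $\phi_k'-i\xi_k\phi_k$ lies in the span of $\phi_1,\dots,\phi_{k-1}$. Taking $j=k$ and then $j<k$, we obtain
$$|a_k|=|b_k|,\qquad \phi_k'=i\xi_k\phi_k+\sum_{j<k}(a_k\bar a_j-b_k\bar b_j)\phi_j .$$

Let $y_k(\lambda)$ be the Laplace transform of $\phi_k$, continued as a rational function. Put
$$p_k=\sum_{j<k}\bar a_jy_j,\qquad q_k=1-\sum_{j<k}\bar b_jy_j .$$
The differential equation becomes $(\lambda-i\xi_k)y_k=a_kp_k+b_kq_k$. Hence
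$$\binom{p_{k+1}}{q_{k+1}}=(I+T_k)\binom{p_k}{q_k},\qquad T_k=\frac1{\lambda-i\xi_k}\binom{\bar a_k}{-\bar b_k}\begin{pmatrix}a_k&b_k\end{pmatrix},\qquad \binom{p_1}{q_1}=\binom01 .$$

Since $|a_k|=|b_k|$, we have $T_k^2=0$. Thus $T_k$ is unitarily similar to $\begin{pmatrix}0&2x\\0&0\end{pmatrix}$ with $x=|b_k|^2/|\lambda-i\xi_k|$. The operator norm of $I+T_k$ is then $x+\sqrt{1+x^2}\le e^x$.

On the circle $|\lambda|=s+\alpha$ it follows that $|(p_k,q_k)|\le e^{K/\alpha}$, and so $|y_k|\le\sqrt2\,|b_k|e^{K/\alpha}/\alpha$. By Cauchy–Schwarz, the Laplace transform $Y$ of $f$ satisfies
$$|Y(\lambda)|\le\sqrt{2KQ_\theta(f)}\,e^{K/\alpha}/\alpha$$
there. The formula $f(z)=\frac1{2\pi i}\oint Y(\lambda)e^{\lambda z}\,d\lambda$ over this circle completes the proof. ∎

### B.2 The Bessel Law

*Proof of Theorem 4.2.* It suffices to treat subsequences on which $\mu L(f)$ has a finite limit $L_*$. Put
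$$\phi(x)=\frac{f_0(x/\mu)}\mu,\qquad \tilde g(x)=\frac{g(x/\mu)}\mu,\qquad r=1+x(\phi+\tilde g),\qquad q=\frac{Q_\theta(f_0)}\mu .$$
Then
$$\|r\|_{[0,\mu]}^2=\mu L(f),\qquad \|\tilde g\|_{[0,\mu]}\to0,\qquad q=\|\phi\|_{[0,\mu]}^2+O(1).$$

**Step 1: Compactness.** Lemma B.3 with $\alpha=\mu$ gives $|\phi|^2\le Cq$ on $[0,1]$. So there is a fixed $x_0>0$ with $\|\phi\|_{[0,x_0]}^2\le q/2$. On $[x_0,\mu]$ we have $\phi=(r-1)/x-\tilde g$, which is bounded in $L^2$. Hence $q\le q/2+O(1)$, and $q$ is bounded.

Now apply Lemma B.3 with $\alpha=\delta\mu$ for each fixed $\delta>0$. By Montel's theorem, a further subsequence of $\phi$ converges locally uniformly to an entire function $\Phi$. It satisfies
$$|\Phi(z)|\le C\exp(1/\delta+\delta|z|),$$
with $C$ independent of $\delta$. Optimizing in $\delta$ gives $|\Phi(z)|\le Ce^{2\sqrt{|z|}}$.

Put $R(z)=1+z\Phi(z)$. Then $R(0)=1$. Since $r\to R$ in $L^2[0,X]$ for every $X$, we also have $\int_0^\infty|R|^2\le L_*$.

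**Step 2: The extremal problem.** The function $\tilde R(y)=R(y_1^2+y_2^2)$ is entire on $\mathbb C^2$ and is $O(e^{(2+\varepsilon)|y|})$ for every $\varepsilon>0$. In addition,
$$\|\tilde R\|_{\mathbb R^2}^2=\pi\int_0^\infty|R|^2<\infty .$$
By the Paley–Wiener theorem [20, Chapter III, Theorem 4.9], the Fourier transform of such a function is supported in the disc of radius $2$. Fourier inversion, Cauchy–Schwarz and Plancherel give
$$1=|\tilde R(0)|^2\le\frac{4\pi}{(2\pi)^2}\|\tilde R\|_{\mathbb R^2}^2=\int_0^\infty|R|^2\le L_* .$$
This proves the lower bound.

If $L_*=1$, equality holds in Cauchy–Schwarz, so the Fourier transform is constant on the disc. Then $\tilde R(y)=J_1(2|y|)/|y|$ on $\mathbb R^2$, that is, $R=\mathcal J$. This limit does not depend on the subsequence, which proves convergence of the profile.

**Step 3: The constant.** For fixed $X>0$,
$$\log(\mu\rho(f))=\int_0^X(\phi+\tilde g)\,dx+\log X+\int_X^\mu\frac{r(x)}x\,dx .$$
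The last term is at most $\sqrt{\mu L(f)/X}$ in absolute value. Passing to the limit and then letting $X\to\infty$, we obtain
$$\log(\mu\rho(f))\to\int_0^1\frac{\mathcal J-1}x\,dx+\int_1^\infty\frac{\mathcal J}x\,dx=\lim_{a\downarrow0}\Big(\int_0^\infty x^{a-1}\mathcal J\,dx-\frac1a\Big).$$
For $0<a<3/4$, Weber's integral gives $\int_0^\infty x^{a-1}\mathcal J\,dx=\Gamma(a)/\Gamma(2-a)$. The limit is therefore $\Gamma'(1)+\Gamma'(2)=1-2\gamma$. ∎

### B.3 Approximation by the Standard Embedding

**Lemma B.4 (A short filter).** *Fix $\varepsilon,\eta>0$. For all large $W$ there is an integrable $\psi$ supported in $[-\eta,\eta]$ such that $|\widehat\psi|\le2$ on $\mathbb R$ and*
$$|\widehat\psi(\omega)-1|\le e^{-cW}\quad(|\omega|\le W),\qquad |\widehat\psi(\omega)|\le e^{-cW}\quad(|\omega|\ge(1+\varepsilon)W).$$
*Here $c>0$ depends only on $\varepsilon$ and $\eta$.*

*Proof.* Let $W_1=(1+\varepsilon/2)W$. The Fourier transform of $e^{-Wu^2}\sin(W_1u)/(\pi u)$ is
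$$\mathbb P\big(|\omega+\sqrt{2W}Z|\le W_1\big),\qquad Z\sim\mathcal N(0,1).$$
It satisfies the stated bounds by the Gaussian tail inequality. Truncating the function to $[-\eta,\eta]$ changes its transform uniformly by $O(e^{-\eta^2W})$. ∎

**Lemma B.5 (Synthesis).** *Consider the standard embedding with $s\le\ell$. Fix $\varepsilon\in(0,1/2]$ and let $W_0(\varepsilon)\le W\le(1-\varepsilon)B$. Suppose that*
$$f^\circ=\int_{-W}^W\varphi(\omega)e_\omega\,d\omega,\qquad \int|\varphi|^2\le S .$$
*Then some $f\in\mathcal F_\Omega$ satisfies*
$$\|f\|_c^2\le CWS/\beta,\qquad \|f-f^\circ\|\le Ce^{-cW}\sqrt S,$$
*with constants depending only on $\varepsilon$.*

*Proof.* Put $W'=(1+\varepsilon)W\le(1-\varepsilon^2)B$ and $p=\max\{1,\lfloor\beta/W'\rfloor\}$. Then
$$\frac1p\le\frac{2W'}\beta,\qquad \frac p\beta\le\frac{2\pi(1-\varepsilon^2)}{W'}.$$

**Step 1: Subgrids.** Split $\Omega$ into the $p$ classes $X=\{\pm\omega_k:k\equiv a \bmod p\}$. For large $W$ each class is nonempty, because $p/\beta\le1\le\log\ell$. Each class also has the following properties.

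- Its largest element is at least $se^{-p/\beta}\ge W'$.
- Its smallest positive element is at most $(s/\ell)e^{p/\beta}\le2$.
- A gap starting in $(0,W']$ has length at most $W'(e^{p/\beta}-1)\le H$, where $H=2\pi(1-\varepsilon^2/2)$.

So every point of $[-W',W']$ is within $H/2$ of $X$.

**Step 2: A sampling inequality.** Choose $\eta>0$ such that $\sigma=1/2+\eta$ satisfies $H\sigma<\pi$, and take $\psi$ from Lemma B.4. For $g\in L^2[0,1]$ put
$$F(\omega)=e^{i\omega/2}\,\widehat g(\omega)\widehat\psi(\omega).$$
This is the transform of a function supported in $[-\sigma,\sigma]$, so $\|F'\|_{\mathbb R}\le\sigma\|F\|_{\mathbb R}$.

Let $\tilde F(\omega)$ be the value of $F$ at the point of $X$ nearest to $\omega$. Wirtinger's inequality states that $\|v\|_I\le(2|I|/\pi)\|v'\|_I$ if $v$ vanishes at an endpoint of $I$. Apply it on both sides of each point of $X$, on disjoint intervals of length at most $H/2$. This gives
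$$\|F-\tilde F\|_{[-W',W']}\le\frac H\pi\|F'\|_{\mathbb R}.$$
By the triangle inequality,
$$\Big(1-\frac{H\sigma}\pi\Big)\|F\|_{\mathbb R}\le\Big(H\sum_{x\in X}|F(x)|^2\Big)^{1/2}+\|F\|_{\{|\omega|>W'\}} .$$
Square this, use the bounds on $\widehat\psi$, and average over the $p$ classes. We obtain
$$\int_{-W}^W|\widehat g|^2\le\frac{CW}\beta\sum_{\omega\in\Omega}|\widehat g(\omega)|^2+Ce^{-2cW}\|g\|^2 .\tag{2}$$

**Step 3: Duality.** We have $\int_0^1g\overline{f^\circ}=\int_{-W}^W\widehat g\,\bar\varphi$. By (2), this functional is bounded by $\sqrt S$ times the norm of
$$\Big(\sqrt{CW/\beta}\;\widehat g|_\Omega,\ \sqrt C\,e^{-cW}g\Big)\in\mathbb C^\Omega\oplus L^2[0,1].$$
The Riesz representation theorem therefore writes $f^\circ$ as $\sum c_\omega e_\omega$ plus an $L^2$ remainder, with the claimed bounds. ∎

**Lemma B.6 (A band-limited fit).** *For all $W,\nu>0$ there is $f^\circ=\int_{-W}^W\varphi(\omega)e_\omega\,d\omega$ with*
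$$L(f^\circ)\le\frac1\nu,\qquad \int|\varphi|^2\le\frac{W^3}{\nu^2}e^{\pi\nu/W}.$$

*Proof.* Off the segment $i[-W,W]$ define
$$\Theta(\lambda)=\exp\Big(-\frac\nu{2W}\int_{-W}^W\frac{d\omega}{\lambda-i\omega}\Big).$$
The real part of the integral lies in $(-\pi,\pi)$ and has the sign of $\operatorname{Re}\lambda$. Thus $|\Theta|\le e^{\pi\nu/(2W)}$ everywhere, and $|\Theta|\le1$ for $\operatorname{Re}\lambda>0$. At infinity, $1-\Theta=\nu/\lambda+O(\lambda^{-2})$.

Shrinking the contour in Cauchy's formula onto the segment gives
$$1-\Theta(\lambda)=\int_{-W}^W\frac{\chi(\omega)}{\lambda-i\omega}\,d\omega,\qquad |\chi|\le\frac{e^{\pi\nu/(2W)}}\pi,\qquad \int\chi=\nu .$$
So $r=\nu^{-1}\int\chi(\omega)e_\omega\,d\omega$ has $r(0)=1$ and Laplace transform $(1-\Theta)/\nu$.

Where $|\Theta|\le1$ we have $|1-\Theta|^2\le2\operatorname{Re}(1-\Theta)$. For $a>0$, Plancherel's theorem then gives
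$$\int_0^\infty|r|^2e^{-2au}\,du\le\frac1{\pi\nu^2}\int_{\mathbb R}\operatorname{Re}\big(1-\Theta(a+iy)\big)\,dy=\frac1\nu .$$
For the equality, note that $1-\Theta-\nu/\lambda$ integrates to zero along the line, by closing the contour to the right. Letting $a\downarrow0$ gives $\|r\|^2\le1/\nu$.

Take $f^\circ=(r-1)/u$, so that $L(f^\circ)=\|r\|^2$. Since
$$\frac{e_\omega(u)-1}u=i\int_0^\omega e_\xi(u)\,d\xi,$$
the function $f^\circ$ has the stated form with $|\varphi|\le(W/\nu)\sup|\chi|$. ∎

Combining Lemmas B.5 and B.6, we obtain for $W_0(\varepsilon)\le W\le(1-\varepsilon)B$ and every $\nu>0$
$$E_\tau\le\big(\nu^{-1/2}+Ce^{-cW}\sqrt S\big)^2+\frac{CWS}{\beta\tau},\qquad S=\frac{W^3}{\nu^2}e^{\pi\nu/W}.\tag{3}$$

### B.4 The Cube-Root Phase

*Proof of Theorem 5.1.* Let $\mu=(\beta\tau)^{1/3}\in[1,B]$. If $\mu\ge2W_0(1/2)$, then (3) with $\varepsilon=1/2$ and $W=\nu=\mu/2$ gives $E_\tau\le C/\mu$. For smaller $\mu$ the same bound follows from $E_\tau\le1$. By Lemma B.1,
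$$L_\tau\le C/\mu,\qquad \|f_\tau\|_c^2\le C\mu^2/\beta .$$

For $\delta>0$ consider the functional
$$D_a(f)=\int_a^{a+\delta}f-\int_{a+\delta}^{a+2\delta}f .$$
On exponentials,
$$|D_a(e_\omega)|=\frac{|e^{i\omega\delta}-1|^2}{|\omega|}\le\delta\min\Big\{|\omega|\delta,\frac4{|\omega|\delta}\Big\}.$$
Summing two geometric series and using $\beta\ge1/(2\pi)$, we get $\sum_{\omega\in\Omega}|D_a(e_\omega)|^2\le C\beta\delta^2$. Hence $|D_a(f_\tau)|\le C\mu\delta$. Fix $\delta=c_0/\mu$ with an absolute $c_0\le1/3$ so small that $|D_a(f_\tau)|\le1/10$ for all $a$.

For $\delta\le a<b\le1$, Cauchy–Schwarz gives
$$\Big|\int_a^bf_\tau+\log\frac ba\Big|=\Big|\int_a^b\frac{1+uf_\tau}u\,du\Big|\le\sqrt{L_\tau/\delta}.\tag{4}$$
Applying (4) to both integrals in $D_\delta(f_\tau)$ yields $\log(4/3)\le1/10+2\sqrt{L_\tau/\delta}$. So $L_\tau\asymp\delta$.

Finally, (4) and the bound on $D_0(f_\tau)$ give $\int_0^\delta f_\tau=O(1)$ and $\int_\delta^1f_\tau=\log\delta+O(1)$. So $\rho_\tau\asymp\delta$. ∎

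### B.5 The Logarithmic Phase

We use Ingham's inequality [9]. If the frequencies are separated by at least $\Delta$ and $I$ is an interval with $|I|>2\pi/\Delta$, then
$$\Big\|\sum a_\omega e_\omega\Big\|_I^2\asymp\sum|a_\omega|^2,$$
with constants depending only on $\Delta$ and $|I|$.

*Proof of Theorem 5.2.* Put $\mu=B\Lambda/\pi$ and $\theta=\tau/\mu^2$. Since $n\tau=2B^3e^\Lambda\log\ell$, the hypotheses imply
$$n\tau=e^{o(B)},\qquad \log(1+\pi\theta n/B)\le(1+o(1))\Lambda .\tag{5}$$
Fix a small $\varepsilon>0$.

**Step 1: The loss.** Apply (3) with $W=(1-\varepsilon)B$ and $\nu=(1-\varepsilon)^2\mu$. Eventually $S\le Be^{(1-\varepsilon)\Lambda}$. Hence $e^{-cW}\sqrt S=o(\mu^{-1/2})$ and
$$\frac{WS}{\beta\tau}\le\frac{e^{-\varepsilon\Lambda}}B=o(1/\mu).$$
As $\varepsilon$ is arbitrary, $E_\tau\le(1+o(1))/\mu$. Write $f_\tau=\sum c_\omega e_\omega$. Lemma B.1 and (5) give
$$\limsup\mu L_\tau\le1,\qquad \|f_\tau\|_c^2/\theta=O(\mu),\qquad \sum|c_\omega|\le e^{o(B)}.\tag{6}$$

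**Step 2: Frequencies above the effective bandwidth.** Let $B'=(1+\varepsilon)^2B$ and $\Omega'=\Omega\cap[-B',B']$. Write $f_\tau=f_0+g$, where $f_0$ collects the frequencies in $\Omega'$. We claim that $\|g\|\le C$.

If $B=s$, then $g=0$. Otherwise $B=2\pi\beta$, and the frequencies with $|\omega|>(1+\varepsilon)B$ are separated by at least
$$(1+\varepsilon)B\,(e^{1/\beta}-1)\ge2\pi(1+\varepsilon).$$
Choose $\eta>0$ with $1-3\eta>1/(1+\varepsilon)$, and let $I=[2\eta,1-\eta]$. Take $\psi$ from Lemma B.4 with $W=(1+\varepsilon)B$.

On $I$, the convolution $\psi*f_\tau$ depends only on the restriction of $f_\tau$ to $[\eta,1]$. Also $\|uf_\tau\|\le1+\sqrt{L_\tau}\le2$. Therefore
$$\Big\|\sum_\omega c_\omega\big(1-\widehat\psi(\omega)\big)e_\omega\Big\|_I=\|f_\tau-\psi*f_\tau\|_I\le3\|f_\tau\|_{[\eta,1]}\le\frac6\eta .$$
By (6), the terms with $|\omega|\le(1+\varepsilon)B$ contribute $o(1)$. Ingham's inequality on $I$ applies to the remaining terms. Since $|1-\widehat\psi|\ge1/2$ beyond $B'$, it gives $\sum_{|\omega|>B'}|c_\omega|^2\le C$. Ingham's inequality on $[0,1]$ now proves the claim.

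**Step 3: The leverage score of $\Omega'$.** Take a new filter $\psi$ from Lemma B.4, with $W=B'$ and $\eta=\varepsilon$. For $\omega\in\Omega'$, expand $e_\omega$ on $[-\varepsilon,1+\varepsilon]$ in its Fourier series $\sum a_ke_{\xi_k}$. Here $\xi_k=2\pi k/(1+2\varepsilon)$ and $\sum|a_k|^2=1$. Convolving with $\psi$ gives
$$\widehat\psi(\omega)e_\omega=\sum_ka_k\widehat\psi(\xi_k)e_{\xi_k}\quad\text{on }[0,1].$$
Thus each $e_\omega$ lies within $Ce^{-cB}$, in $L^2[0,1]$, of the span of the $e_{\xi_k}$ with $|\xi_k|\le(1+\varepsilon)B'$. The dimension $M$ of this span satisfies $B/\pi\le M\le(1+O(\varepsilon))B/\pi$.

By the Eckart–Young theorem, the eigenvalues of the Gram matrix of $\Omega'$ beyond the $M$ largest sum to at most $Cne^{-2cB}$. Its trace is at most $n$. Lemma B.2, concavity and (5) yield
$$K_{\Omega'}(\theta)\le M\log(1+\theta n/M)+C\theta ne^{-2cB}\le(1+O(\varepsilon)+o(1))\mu .$$

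**Step 4: Conclusion.** Let $\varepsilon\to0$ sufficiently slowly along the sequence. Then $K_{\Omega'}(\theta)\le(1+o(1))\mu$ and $\|g\|^2=o(\mu)$. Also $B'=o(\mu)$, because $\Lambda\to\infty$. Together with (6), these are the hypotheses of Theorem 4.2 for $\Omega'$. ∎

### B.6 Saturation

We use standard facts about a polynomial $p$ of degree less than $k$:
$$\|p\|_\infty\le k\|p\|,\qquad |p^{(j)}(0)|\le C^kj!\,\|p\|,\qquad \|p'\|_\infty\le2k^2\|p\|_\infty .\tag{7}$$
The first two follow from the Legendre expansion, which also shows that $|p(0)|=k\|p\|$ for some $p\ne0$. The third is Markov's inequality.

**Lemma B.7 (Flat limit).** *Let $|\Omega|=k\to\infty$ and $\Omega\subset[-s,s]$ with $0<s=o(k)$. Fix $\varepsilon>0$, and let $a\le k\le b\le2k$ be integers with $b-a\ge\varepsilon k$. Suppose that $f\in\mathcal F_\Omega$ satisfies $f^{(j)}(0)=0$ for $a\le j<k$. Then eventually its Taylor polynomial $p$ at $0$ of degree less than $b$ satisfies*
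$$\|f-p\|_\infty\le e^{-k}\|p\| .$$

*Proof.* Let $\chi(\lambda)=\prod_{\omega\in\Omega}(\lambda-i\omega)=\sum_l\chi_l\lambda^l$. Since $\chi(d/du)f=0$, the Laplace transform of $f$ is $P/\chi$, where
$$P(\lambda)=\sum_{j<a}f^{(j)}(0)\sum_{l>j}\chi_l\lambda^{l-1-j}.\tag{8}$$
On $|\lambda|=2s$ we have $\sum_l|\chi_l\lambda^l|\le(3s)^k$ and $|\chi|\ge s^k$. Integrating $\lambda^mP/\chi$ over this circle gives
$$|f^{(m)}(0)|\le3^k\sum_{j<a}(2s)^{m-j}|f^{(j)}(0)| .$$
Now use $f^{(j)}(0)=p^{(j)}(0)$, the second bound in (7), and $j!/m!\le1/(m-j)!$. We find
$$\|f-p\|_\infty\le\sum_{m\ge b}\frac{|f^{(m)}(0)|}{m!}\le C^k\|p\|\sum_{m\ge\varepsilon k}\Big(\frac{2es}m\Big)^m .$$
Since $s=o(k)$, the last sum decays faster than every exponential in $k$. ∎

*Proof of Theorem 5.3.* In case (i), put $N=n$ and $\tau=\infty$. In both cases we apply Theorem 4.2 with $\mu=N^2$, $\theta=\tau$ and $g=0$. The frequencies are $o(\mu)$, and Lemma B.1 gives the coefficient bound. It remains to prove
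$$K_\Omega(\tau)\le(1+o(1))N^2,\qquad E_\tau\le(1+o(1))N^{-2}.$$
Fix a small $\varepsilon>0$.

**Step 1: The leverage score.** Apply Lemma B.7 with $a=k=n$ and $b=\lceil(1+\varepsilon)n\rceil$. Every $f\in\mathcal F_\Omega$ then satisfies
$$|f(0)|=|p(0)|\le b\|p\|\le\frac{b\|f\|}{1-e^{-n}}.$$
As $\varepsilon$ is arbitrary, $K_\Omega(\tau)\le(1+o(1))n^2$.

In case (ii), also take $b=\lceil(1+\varepsilon)\log\tau/(2\log\log\tau)\rceil$. Then $\log b!\sim\frac{1+\varepsilon}2\log\tau$. If $Q_\tau(f)\le1$, the Taylor remainder of $f$ of order $b$ is at most $\sqrt{n\tau}\,s^b/b!=o(1)$ on $[0,1]$. By (7), $|f(0)|\le(1+o(1))b$. Together, the two estimates give the required bound on $K_\Omega(\tau)$.

**Step 2: A competitor.** Let $k=\lfloor(1-\varepsilon)N\rfloor$ and $a=\lfloor(1-\varepsilon)k\rfloor$. Choose a polynomial $r$ of degree at most $a$ with $r(0)=1$ and $\|r\|=1/(a+1)$. By (7), the polynomial $p=(r-1)/u$ satisfies $\|p\|_\infty\le2(a+1)^2$.

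Form $\Omega_0\subset\Omega$, with $k$ elements, by taking every $\lfloor n/k\rfloor$-th element in increasing order. The Vandermonde matrix is invertible, so some $f\in\mathcal F_{\Omega_0}$ has $f^{(j)}(0)=p^{(j)}(0)$ for all $j<k$. Lemma B.7 with $b=k$ gives $\|f-p\|_\infty=o(1/N)$. Hence
$$L(f)\le(1+O(\varepsilon))N^{-2}.$$
Letting $\varepsilon\to0$ proves (i).

**Step 3: Its coefficients.** In case (ii), constants may also depend on $s$ and $\ell$. The gaps of $\Omega$ are at least $c/n$, so those of $\Omega_0$ are at least $c/k$. With $\chi$ and $P$ as in (8) for $\Omega_0$, every $\omega\in\Omega_0$ satisfies
$$|\chi'(i\omega)|\ge(c/k)^{k-1}\min_{0\le j<k}j!\,(k-1-j)!\ge C^{-k},\qquad |P(i\omega)|\le C^kk! .$$
The coefficients of $f$ are the residues $P(i\omega)/\chi'(i\omega)$. Thus
$$\log\|f\|_c^2\le(2+o(1))k\log k\le(1-\varepsilon+o(1))\log\tau .$$
Eventually $\|f\|_c^2/\tau\le\tau^{-\varepsilon/2}=o(N^{-2})$, so $E_\tau\le(1+O(\varepsilon))N^{-2}$. Letting $\varepsilon\to0$ proves (ii). ∎

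### B.7 The Choice of Frequencies

*Proof of Theorem 6.1.* (i) For this embedding, define $B=\beta=hn/2$ and
$$\Lambda=\log(\beta\tau/B^3)=\log(\tau/n^2)+O(1).$$
Then (5) holds. We check (2) for $W=(1-\varepsilon)B$, with constants that may depend on $h$.

Let $T=2\pi/h>1$. Choose $\eta>0$ with $1+2\eta<T$, and take $\psi$ from Lemma B.4. For $g\in L^2[0,1]$, the function $v=g*\psi$ is supported in an interval of length $1+2\eta$. Parseval's identity with period $T$ and Cauchy–Schwarz give
$$\sum_{k\ne0}|\widehat v(hk)|^2=T\|v\|_{\mathbb R}^2-\Big|\int v\Big|^2\ge(T-1-2\eta)\|v\|_{\mathbb R}^2\ge c\int_{-W}^W|\widehat g|^2 .$$
The terms with $|k|>n/2$ sum to at most $Te^{-2cW}\|g\|^2$. Each other term is at most $4|\widehat g(hk)|^2$. Since $W/\beta\asymp1$, this proves (2).

The duality step of Lemma B.5 now gives (3) for this $W$. Steps 1, 3 and 4 of Section B.5 apply unchanged. Step 2 is unnecessary, because $\Omega\subset[-B,B]$. The resolution is $B\Lambda/\pi\sim\frac h{2\pi}n\log(\tau/n^2)$.

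(ii) Every feature has integral zero over $[0,1]$, so $\rho_\tau=1$.

Suppose that $g\in L^2[0,1]$ is orthogonal to $ue_{2\pi k}$ for all $k\ne0$. Then $ug$ is constant. Since $1/u\notin L^2[0,1]$, it follows that $g=0$. So these functions span a dense subspace of $L^2[0,1]$.

Hence for each $\delta>0$ there is a trigonometric polynomial $f$ without constant term such that $L(f)<\delta$. It belongs to $\mathcal F_\Omega$ for all large $n$, and Lemma B.1 gives $\limsup L_\tau\le\delta$. ∎

*Proof of Theorem 6.2.* By Lemma B.1, $\|f_\tau\|_c^2\le4\tau$. Apply (1) to
$$v=\big(1,\ (e_\omega)_{\omega\in\Omega},\ (ue_\omega)_{\omega\in\Omega}\big)\in\mathbb C^{2n+1}.$$
For each $a\in[0,1]$, choose $w$ so that $w^*v(u)=1+(u-a)f_\tau(u-a)$. This function equals $1$ at $a$, and its squared norm on $[a,1]$ is at most $L_\tau$. Moreover, $|w|^2\le1+2\|f_\tau\|_c^2\le1+8\tau$. Since $\operatorname{tr}G_0\le2n+1$, we obtain
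$$\frac1{L_\tau+(1+8\tau)/\theta}\le(2n+1)\log(1+\theta).$$
The choice $\theta=n\tau\log^2(n\tau)$ proves the first bound.

For the second, Lemma B.2 gives $K_\Omega(\tau)\le n\log(1+\tau)$. Apply Theorem 4.2 with $\theta=\tau$, $\mu=n\log\tau$ and $g=0$. ∎
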